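# Long Memory in Attention-Based Vector Autoregressions with Unbounded Context

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that attention can generate long memory from independent shocks and rapidly decaying lag weights. We study the attention-based VAR of Antolín-Díaz and Rubio-Ramírez (2026) with an unbounded context and i.i.d. shocks that have a regular, positive density. Consider its univariate, single-head version with geometric lag decay and a coefficient in $(0,1)$, which is an ARMA(1,1) when attention is switched off. For every positive attention strength, it has a stationary solution if and only if the shocks have two finite moments, one with finite variance if and only if they have four, and one with summable autocovariances if and only if they have six. Student-$t$ shocks with $4<\nu<6$ degrees of freedom produce long memory with parameter $d=(6-\nu)/4$ and a stable limit for the sample mean. For any number of variables and heads, with contractive coefficient matrices, the three conditions remain sufficient. We also find the exact condition on lag decay under which all such models are stationary. With Gaussian shocks, decay must be faster than any power. Under power decay, we compute the memory parameter of a trivariate Gaussian model.

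*Keywords:* Attention mechanism, long memory, fat tails, stationarity, nonlinear impulse responses.

*JEL Classification:* C22, C32, C45

## 1 Introduction

Attention (Vaswani et al., 2017) allows the distant past to bear directly on the present. Antolín-Díaz and Rubio-Ramírez (2026) turn it into an econometric model, a VAR whose lag weights respond to the data, and argue that its parsimony makes very long contexts practical. What kind of stochastic process does such a model generate when the context is long? A natural guess is that summable lag weights and stable coefficients give a stationary, short-memory process, as they do in a linear model.

This paper shows that the guess is wrong and determines what replaces it. The leading case is

$$
y_t=\varphi\sum_{\ell\ge1}\alpha_{t,\ell}\,y_{t-\ell}+\varepsilon_t,\qquad \alpha_{t,\ell}\propto\exp(-s\ell+\beta y_{t-1}y_{t-\ell}),
$$

with $0<\varphi<1$, $s>0$, and i.i.d. shocks with a regular, positive density. At $\beta=0$ this is a stationary ARMA(1,1). Our main result, Theorem 3, is that for every $\beta>0$:

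| There is a stationary solution | if and only if |
|---|---|
| of any kind | $\mathbb E\varepsilon_t^2<\infty$ |
| with finite variance | $\mathbb E\varepsilon_t^4<\infty$ |
| with summable autocovariances | $\mathbb E\varepsilon_t^6<\infty$ |

If the shocks have power tails with index $\nu\in(4,6)$, the autocovariance at lag $h$ is asymptotic to an explicit constant times $h^{2d-1}$, where $d=(6-\nu)/4$. The exponent does not depend on $\varphi$, $s$ or $\beta$.

The reason is that a large observation attracts attention, which keeps the series high, which keeps attention on that observation. A shock of size $x$ therefore lasts for a time of order $x^2$ and has a cumulative effect of order $x^3$. We derive the limiting impulse response exactly.

For any number of variables and heads, and contractive coefficient matrices, the three moment conditions are sufficient under geometric decay (Theorem 2). For general lag decay, Theorem 1 gives a necessary and sufficient condition for stationarity at all such parameter values. With Gaussian shocks it rules out every power decay. Nor does long memory require fat tails: it arises in a trivariate Gaussian model with power decay of any order $s>1$, once attention is strong enough (Theorem 4).

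**Related literature.** In econometrics, long memory has been traced to aggregation (Granger, 1980), regime switching (Diebold and Inoue, 2001; Kapetanios, 2004), transformations of fat-tailed random walks (Miller and Park, 2010), learning (Chevillon and Mavroeidis, 2017), and networks (Schennach, 2018). The closest mechanism is the error-duration model of Parke (1999), related to the renewal models of Taqqu and Levy (1986). Those models assume heavy-tailed durations. Here durations are produced by the autoregression itself. The general theory of Doukhan and Wintenberger (2008) requires Lipschitz constants that are summable over lags. It does not apply, because attention can put nearly all its weight on any lag.

In machine learning, Zhao et al. (2020) give conditions under which recurrent networks have short memory. Geometric and power lag decay are the ALiBi and KERPLE biases (Press et al., 2022; Chi et al., 2022). Qin et al. (2024) prove that summable lag weights make distant lags negligible when queries, keys and values are bounded; see also Lian (2026). Theorem 1 shows what is needed when the inputs are unbounded and generated by the model. Blumer et al. (2026) study long-run generation from a finite vocabulary. Yang (2026) studies one attention layer on i.i.d. Gaussian tokens, without lag decay or feedback. The exponent in our Theorem 4 is Yang's pooled-mean exponent at a rescaled attention strength. What is new there is that it survives power decay of any order and autoregressive feedback.

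Our proofs borrow three devices. The dominating process is the random exchange process of Helland and Nilsen (1976). The coupling follows the approach of Bressaud et al. (1999). Covariances in Section 5 are computed from meetings of ancestral lines, as in Hammond and Sheffield (2013).

**Organization of the paper.** Section 2 sets out the model and the stationarity criterion. Section 3 treats geometric decay in any dimension. Section 4 proves the main result. Section 5 turns to Gaussian long memory. Section 6 concludes.

## 2 Attention with an Unbounded Context

In this section we define the model and characterize the lag profiles for which it remains stationary as the context grows.

### 2.1 Econometric environment

Let $y_t\in\mathbb R^n$ and $\mathcal F_t=\sigma(y_i:i\le t)$. With $H$ heads and context length $L\le\infty$, the model is

$$
y_t=\mu_t+\varepsilon_t,\qquad \mu_t=\sum_{m=1}^H\sum_{\ell=1}^L\alpha^m_{t,\ell}\,(r^m_\ell+\mathbf B^m y_{t-\ell}),\tag{1}
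$$

$$
\alpha^m_{t,\ell}\propto\exp\{-\psi(\ell)+(p_1+\mathbf W_xy_{t-1})^\top\mathbf F^m(p_\ell+\mathbf W_xy_{t-\ell})\},\qquad\sum_{\ell=1}^L\alpha^m_{t,\ell}=1.\tag{2}
$$

This is the representation in Proposition 3 of Antolín-Díaz and Rubio-Ramírez (2026), with their score bias $b_\ell=-\psi(\ell)$ included in each head. The intercept is absorbed in $r^m_\ell$.

We call the parameters *stable* if $p_\ell$ and $r^m_\ell$ are bounded in $\ell$ and

$$
\varrho=\sum_m\|\mathbf B^m\|<1
$$

in the operator norm induced by some norm $|\cdot|$ on $\mathbb R^n$. With one head, the last requirement says that $\mathbf B^1$ has spectral radius below one. The score matrices $\mathbf F^m$ are unrestricted. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption 1.** *(i) The function $\psi$ is nondecreasing and subadditive, $\psi(0)=0$, and $\sum_\ell e^{-\theta\psi(\ell)}<\infty$ for some $\theta\in(0,1)$. (ii) The shocks are i.i.d. with a continuous, positive density $f$ satisfying $\int|f(x+z)-f(x)|\,dx\le C|z|$.*

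Assumption 1 is maintained throughout. It covers Gaussian and Student-$t$ shocks, *geometric decay* $\psi(\ell)=s\ell$ with $s>0$, and *power decay* $\psi(\ell)=s\log(1+\ell)$ with $s>1$.

A *stationary solution* is a strictly stationary process that satisfies (1)–(2), with absolutely convergent series and with $\varepsilon_t$ independent of $\mathcal F_{t-1}$. It is *tempered* if $|y_{-\ell}|^2/\psi(\ell)\to0$ almost surely.

**Example 1** (The scalar model)**.** *With one variable, one head, $0<\varphi<1$ and $\beta>0$, let*

$$
y_t=\varphi\sum_{\ell=1}^L\alpha_{t,\ell}\,y_{t-\ell}+\varepsilon_t,\qquad\alpha_{t,\ell}\propto\exp\{-\psi(\ell)+\beta y_{t-1}y_{t-\ell}\}.\tag{3}
$$

*This extends Example 1 of Antolín-Díaz and Rubio-Ramírez (2026) from two lags to $L$.*

### 2.2 A stationarity criterion

The first step is a deterministic bound.

**Lemma 1** (One-step bound)**.** *Let the parameters be stable and put $\zeta=(1-\theta)/3$. There are constants $\eta,C_1>0$ and $K\ge1$, independent of $L$, such that if $U\ge1$ and*

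$$
|y_{t-\ell}|^2\le U+\eta\psi(\ell)\quad\text{for all }\ell\ge1,\tag{4}
$$

*then*

$$
\alpha^m_{t,\ell}\le e^{C_1U-(\theta+2\zeta)\psi(\ell)},\qquad|\mu_t|\le C\sqrt U,\qquad|y_t|^2\le\max\{U,\,K(1+|\varepsilon_t|^2)\}.\tag{5}
$$

*Proof.* The bilinear term in (2) is at most $C_0(1+|y_{t-1}|^2+|y_{t-\ell}|^2)$ in absolute value. Comparing lag $\ell$ with lag 1 gives
$$\alpha^m_{t,\ell}\le\exp\{C_1U-(1-C_0\eta)\psi(\ell)\},$$
with $C_1$ independent of $\eta\le1$. Choose $\eta$ so that $C_0\eta\le\zeta$ and $\bar\varrho=\varrho(1+\eta C_1/\zeta)^{1/2}<1$. This gives the first bound.

Lags with $\zeta\psi(\ell)\ge C_1U$ satisfy $\alpha^m_{t,\ell}|y_{t-\ell}|\le Ce^{-\theta\psi(\ell)}$, which is summable. All other lags satisfy $|y_{t-\ell}|^2\le(1+\eta C_1/\zeta)U$. Hence $|\mu_t|\le\bar\varrho\sqrt U+C$.

Condition (4) also holds with $U'=\max\{U,K(1+|\varepsilon_t|^2)\}$ in place of $U$. For all sufficiently large $K$ we then have $|y_t|\le\bar\varrho\sqrt{U'}+C+|\varepsilon_t|\le\sqrt{U'}$. □

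**Theorem 1** (Stationarity with long contexts)**.** *Fix $n$, $\psi$ and the shock distribution. The following are equivalent:*

*(i) $\sum_{\ell\ge1}\mathbb P\big(|\varepsilon_0|^2>c\,\psi(\ell)\big)<\infty$ for every $c>0$;*

*(ii) for all stable parameters, the model with $L=\infty$ has a stationary solution;*

*(iii) for all stable parameters, the models with $L<\infty$ have stationary solutions whose marginal distributions are tight in $L$.*

*In the scalar model (3), existence at $L=\infty$ and tightness both fail whenever the series in (i) diverges at $c=36(16/\varphi)^3/\beta$.*

*Proof. Sufficiency.* By (i) and Borel–Cantelli, $|\varepsilon_{-j}|^2=o(\psi(j))$ almost surely. Hence

$$
U_t=\sup_{j\ge0}\{K(1+|\varepsilon_{t-j}|^2)-\eta\psi(j)\}
$$

is finite. Subadditivity gives $U_{t-\ell}\le U_t+\eta\psi(\ell)$ and $U_{-\ell}=o(\psi(\ell))$. Start the recursion at any date from a history of zeros. By Lemma 1 and induction,

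$$
|y_t|^2\le U_t\quad\text{for all }t.\tag{6}
$$

Now draw the starting date uniformly from $\{-N,\dots,-1\}$. The laws of $(y_t,\varepsilon_t,U_t)_{t\in\mathbb Z}$ are tight in the product topology, and every limit point as $N\to\infty$ is shift invariant.

The inequalities (4), with $U=U_t$, and (6) define a closed set. On that set the series in (1)–(2) converge locally uniformly, by the score bound in the proof of Lemma 1. Equation (1) therefore passes to the limit. So do the joint law of $(\varepsilon,U)$ and the independence of $\varepsilon_t$ from the past. For each $L\le\infty$ we obtain a tempered stationary solution satisfying (6). This proves (ii) and (iii).

*Necessity.* If (i) fails, it fails for some coordinate of the shock. Stable parameters can make that coordinate follow (3) with $\beta$ as large as we wish. It thus suffices to prove the last assertion.

Let $Z=\sum_{\ell\ge1}e^{-\psi(\ell)}$. Jensen's inequality gives $\sum_\ell\alpha_{t,\ell}\log(e^{-\psi(\ell)}/\alpha_{t,\ell})\le\log Z$. Bounding the softmax denominator below by its $i$th term, we obtain

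$$
\beta y_{t-1}\,\mu_t/\varphi\ \ge\ \beta y_{t-1}y_{t-i}-\psi(i)-\log Z,\qquad 1\le i\le L.\tag{7}
$$

Put $\delta=\varphi/16$ and $a_j=2\{\psi(j)/(\beta\delta^3)\}^{1/2}$. We claim that for all large $j\le L$,

$$
\mathbb P(|y_0|\ge\delta^2a_j\mid\mathcal F_{-j})\ge\tfrac14\quad\text{on }\{|y_{-j}|\ge a_j\}.\tag{8}
$$

Write $a=a_j$, and take $j$ so large that $\psi(j)\ge\log Z$ and $\mathbb P(|\varepsilon_0|\le\delta^2a)\ge1/2$. After a change of signs we may assume $y_{-j}\ge a$. Let $\sigma$ be the first later date with $y_\sigma\le-\delta a$. Call $t\in[-j,0]$ *good* if $y_t\ge\delta^2a$, or if $t\ge\sigma$ and $y_t\le-\delta^2a$.

For a good date $t<0$, apply (7) with the observation at $-j$ or at $\sigma$. It gives $\mu_{t+1}\ge8\delta a$ if $y_t>0$, and $\mu_{t+1}\le-8\delta^2a$ if $y_t<0$. There are two phases.

- Before $\sigma$, put $p=\mathbb P(\varepsilon_0<-7\delta a)\le1/2$. A good date is followed by a good date with probability at least $1-p$. Any other date is followed by a good date with probability at least $p$. Indeed, $|\varepsilon_{t+1}|\le\delta^2a$ suffices if $\mu_{t+1}\ge2\delta a$, and $\varepsilon_{t+1}<-7\delta a$ suffices otherwise.
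- From $\sigma$ on, the same two bounds hold with $p=\mathbb P(|\varepsilon_0|>7\delta^2a)$. Here we distinguish whether or not $|\mu_{t+1}|\ge2\delta^2a$.

The map $x\mapsto p+(1-2p)x$ is nondecreasing and fixes $1/2$. Hence, with probability at least $1/2$, either date 0 is good or $\sigma\le0$. Given $\sigma\le0$, date 0 is good with probability at least $1/2$. This proves (8).

Whatever the past, $|y_{-j}|\ge a_j$ has conditional probability at least $\min\{1/2,\mathbb P(|\varepsilon_0|>3a_j)\}$ for large $j$. To see this, distinguish whether or not $|\mu_{-j}|>2a_j$. By hypothesis these probabilities have an infinite sum.

So for each large $N$ there is an $N'$ such that, with probability at least $1/2$, $|y_{-j}|\ge a_j$ for some $j\in[N,N']$. Applying (8) at the earliest such date gives
$$\mathbb P(|y_0|\ge\delta^2a_N)\ge1/8\quad\text{for }N'\le L\le\infty.$$
Since $a_N\to\infty$, this rules out both tightness and a solution at $L=\infty$. □

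**Corollary 1** (Two leading cases)**.** *With geometric decay, condition (i) holds if and only if $\mathbb E|\varepsilon_0|^2<\infty$. With Gaussian shocks, it holds if and only if $\psi(\ell)/\log\ell\to\infty$.*

*Proof.* The first statement is immediate. For Gaussian shocks, (i) says that $\sum_\ell e^{-c\psi(\ell)}<\infty$ for every $c>0$. This holds if $\psi(\ell)/\log\ell\to\infty$. Conversely, by monotonicity it forces $\ell e^{-c\psi(\ell)}$ to be bounded for every $c>0$. □

## 3 Geometric Lag Decay

In this section and the next, $\psi(\ell)=s\ell$, the parameters are stable, and $L=\infty$ unless stated otherwise. We first bound how long a shock can matter, and then show that the process forgets its past.

### 3.1 The lifetime of a shock

Suppose $\mathbb E|\varepsilon_0|^2<\infty$, and let $y_t$ be the solution constructed in Theorem 1. Define

$$
\tau(x)=\frac{K(1+|x|^2)}{\eta s},\qquad\tau_t=\tau(\varepsilon_t),\qquad\tau=\tau_0,
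$$

enlarging $K$ so that $\tau\ge1$. Say that the shock of date $i$ is *alive* at $t$ if $0\le t-i\le\tau_i$. Almost surely finitely many shocks are alive at $t$, and exactly one has the largest norm. We say that this shock *leads* at $t$, and write $M_t$ for its norm.

The supremum defining $U_t$ is attained at a live shock. Therefore, for any $g\ge0$,

$$
|y_t|^2\le K(1+M_t^2),\qquad\mathbb Eg(M_t)\le2\,\mathbb E[\tau\,g(|\varepsilon_0|)].\tag{9}
$$

### 3.2 Uniqueness and mixing

Let $b(h)$ be the expected total variation distance between the law of $(y_h,y_{h+1},\dots)$ given $\mathcal F_0$ and its unconditional law. The process is *absolutely regular* if $b(h)\to0$.

**Lemma 2** (Coupling)**.** *If $\mathbb E|\varepsilon_0|^2<\infty$, all tempered stationary solutions have the same law, and*

$$
b(h)\le C\,\omega(h),\qquad\omega(h)=\mathbb E\big[\tau\min(1,\tau/h)^3\big].
$$

*Proof.* Let $V_t=\sup_{\ell\ge0}\{|y_{t-\ell}|^2/(\eta s)-\ell\}$, which is finite for tempered histories. Lemma 1 gives $V_t\le\max\{V_{t-1}-1,\tau_t\}$.

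Run two copies $y,y'$ from tempered histories, using at each date a maximal coupling of their conditional distributions. Put $D_t=\max(V_t,V_t')$ and $\tau^*_t=\max(\tau_t,\tau'_t)$. Then

$$
D_t\le\max\{D_{t-1}-1,\tau_t^*\},\qquad\mathbb P(\tau_t^*>x\mid\text{past})\le2\,\mathbb P(\tau>x).\tag{10}
$$

Suppose the copies agree at the $k\ge1$ dates ending at $t$. Each head's average over the first $k$ lags, after renormalizing the weights, is then the same in both copies. By (5) with $U=1+\eta sD_t$, the remaining lags change the head's output by at most $Ce^{CD_t}\sum_{\ell>k}e^{-c\ell}$. Assumption 1(ii) therefore gives constants $C_2,c_2$ with

$$
\mathbb P(y_{t+1}\ne y'_{t+1}\mid\text{past})\le C\exp(C_2D_t-2c_2k).\tag{11}
$$

Set $c_3=\min(1,c_2/C_2)$. Choose $R\ge1/(\eta s)$ such that $2\sum_{k\ge0}\mathbb P(\tau>R+k)\le1/2$.

*Rounds.* A round that starts at $t_0$ waits until $t_1=t_0+\lceil D_{t_0}\rceil+1$. All probabilities in a round are conditional on the past at $t_0$. By (10),
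$$\mathbb P(D_{t_1}>x)\le2\sum_{k\ge0}\mathbb P(\tau>x+k),\qquad x\ge0.$$
Let $N$ be the first $k\ge0$ at which either $D_{t_1+k}>R+c_3k$, or $k\ge1$ and $y_{t_1+k}\ne y'_{t_1+k}$. The round succeeds if $N=\infty$. Otherwise a new round starts at $t_1+N$.

We have $\mathbb P(N=0)\le1/2$. By (10)–(11), the conditional probability of failing at step $k\ge1$ is at most
$$Ce^{-c_2k}+2\,\mathbb P(\tau>R+c_3k),$$
which is summable. For each fixed $k$ it is also bounded away from one. Indeed, both conditional means are bounded by (5), so with probability bounded below the copies take the same value in the unit ball, and the round continues. Thus every round succeeds with probability at least some $p\in(0,1)$.

*The cost of a failure.* Let $Y=N+\lceil D_{t_1+N}\rceil+1$ if the round fails, and $Y=0$ otherwise. For large $x$, the event $Y>x$ requires one of three things: $D_{t_1}>x/2$, or $x/4<N<\infty$, or $\tau^*_{t_1+k}>x/2$ for some $1\le k\le x/4$. The bounds above give

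$$
\mathbb P(Y>x)\le C\{e^{-cx}+\mathbb E[\tau;\tau>cx]\}.\tag{12}
$$

The number of rounds $\mathcal N$ has a geometric tail. The copies agree forever from the date
$$\mathcal T=\sum_{i=0}^{\mathcal N}Y_i,$$
where $Y_0=\lceil D_0\rceil+2$ and $Y_i$ is the cost of round $i$. Since $\mathcal T<\infty$ almost surely, uniqueness follows.

*The rate.* Start from independent stationary histories. By (6), $V_0\le\sup_j(\tau_{-j}-j)$, so $Y_0$ also satisfies (12). Let $g(x)=\min(1,x/h)^3$. Integrating (12) gives $\mathbb Eg(Y)\le C\omega(h)$. Also, $g(kx)\le k^3g(x)$ for $k\ge1$. Conditioning on the end and then on the start of each round,

$$
b(h)\le\mathbb Eg(\mathcal T)\le\mathbb E\Big[(\mathcal N+1)^3\sum_{i=0}^{\mathcal N}g(Y_i)\Big]\le C\omega(h)\sum_{i\ge0}(i+1)^3(1-p)^{i}.\qquad\square
$$

### 3.3 Sufficient moment conditions

Define $\Gamma(h)=\mathbb E[\tau^2\min(1,\tau/h)^2]$. Then

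$$
h\,\omega(h)\le\Gamma(h),\qquad\sum_{h=1}^T\Gamma(h)\le C\,\mathbb E[\tau^2\min(\tau,T)].\tag{13}
$$

**Lemma 3** (Predictability at horizon $h$)**.** *Suppose $\mathbb E|\varepsilon_0|^4<\infty$. Let $g$ be a real measurable function with $|g(y)|\le|y|$, and put $e_h=\mathbb E[g(y_h)\mid\mathcal F_0]-\mathbb Eg(y_h)$. Then, with $C$ independent of $g$,*

$$
\mathbb E|e_h|\le C\,\Gamma(h)/\sqrt h,\qquad\mathbb E[|y_0||e_h|]\le C\,\Gamma(h).
$$

*Proof.* By (9), $J=\mathbb E[|y_0|^2;|y_0|>\sqrt h]\le C\Gamma(h)$. Splitting according to whether $|y_h|\le\sqrt h$ gives $\mathbb E|e_h|\le2\sqrt h\,b(h)+2J/\sqrt h$. Lemma 2 and (13) give the first bound. For the second,

$$
\mathbb E[|y_0||e_h|]\le\sqrt h\,\mathbb E|e_h|+\mathbb E\big[|y_0|(|y_h|+\mathbb E|y_0|);|y_0|>\sqrt h\big].
$$

The same split and Cauchy–Schwarz bound the last term by $CJ$. □

**Theorem 2** (Any number of variables and heads)**.** *Let decay be geometric and the parameters stable.*

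*(i) If $\mathbb E|\varepsilon_0|^2<\infty$, there is a tempered stationary solution, unique in law. It is absolutely regular, and it is the weak limit of the finite-context stationary solutions as $L\to\infty$.*

*(ii) If $p>0$ and $\mathbb E|\varepsilon_0|^{p+2}<\infty$, this solution has $\mathbb E|y_0|^p<\infty$. If $\mathbb E|\varepsilon_0|^4<\infty$, the finite-context autocovariances converge to its autocovariances at every lag.*

*(iii) If $\mathbb E|\varepsilon_0|^6<\infty$, its autocovariances are absolutely summable, and $T^{-1/2}\sum_{t=1}^T(y_t-\mathbb Ey_0)$ is asymptotically normal.*

*Proof.* For (i), use Theorem 1 and Lemma 2. For finite $L$ the stationary law is unique, because the $L$-step transition density is positive. All these laws satisfy (6). The compactness argument in Theorem 1 shows that their limit points are tempered solutions at $L=\infty$, so uniqueness gives convergence.

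Part (ii) follows from (9), which holds for every $L$ and gives uniform integrability.

For (iii), Lemma 3 and (13) give $\sum_h\mathbb E\big|X_0\,\mathbb E[X_h\mid\mathcal F_0]\big|<\infty$ for every centered linear combination $X_t$ of $y_t$, and also give summability of the autocovariances. For a stationary, ergodic, adapted, centered and square-integrable sequence, this condition implies the central limit theorem (Dedecker and Rio, 2000, Theorem 1). Ergodicity follows from absolute regularity. □

By Borel–Cantelli, every stationary solution with finite variance is tempered. Theorem 2 therefore identifies the only possible such solution.

## 4 From Fat Tails to Long Memory

We now show that the three moment conditions are necessary in the scalar model. The key is the response to one large shock.

### 4.1 The impulse response

Define $u_0=0$ and

$$
u_k=\frac\beta s(1-\varphi)\sum_{i=1}^k\varphi^{2i-1},\qquad u_\infty=\frac{\beta\varphi}{s(1+\varphi)}.
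$$

Let $\Psi$ be the staircase function

$$
\Psi(u)=\varphi^k\ \text{ for }u_{k-1}\le u<u_k,\qquad\Psi(u)=0\ \text{ for }u\ge u_\infty .
$$

Write $y_t(x)$ for the path obtained from the tempered solution by replacing $\varepsilon_0$ with $x$, keeping the earlier history and the later shocks. Its law is the conditional law of the process given $\varepsilon_0=x$.

**Proposition 1** (Response to a large shock)**.** *In the scalar model with geometric decay and $\mathbb E\varepsilon_0^2<\infty$, almost surely*

$$
y_t(x)/x-\Psi(t/x^2)\to0\quad\text{as }|x|\to\infty,
$$

*uniformly for $t/x^2$ in compact subsets of $(0,\infty)\setminus\{u_1,u_2,\dots,u_\infty\}$.*

*Proof.* After a change of signs we may let $x\to+\infty$. Fix $A>u_\infty$, consider dates $t\le Ax^2$, and put $z_t=y_t(x)/x$. All $o(1)$ terms are uniform in $t$. Almost surely,

$$
z_0\to1,\qquad\max_{1\le t\le Ax^2}|\varepsilon_t|=o(x),\qquad\sup_{\ell\ge1}\frac{y_{-\ell}^2}{x^2+\ell}\to0 .
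$$

As long as $|z_{t-1}|\le2$, comparison with date $-1$ shows that a date $-\ell$ with $\ell>x^2$ has weight at most $e^{-s\ell/2}$. These dates contribute $o(1)$ to $\mu_t$, and we discard them. The other dates before 0 have $z_i=o(1)$. Since $\varphi<1$, induction gives

$$
-o(1)\le z_t\le\varphi+o(1)\quad\text{for }t\ge1.\tag{14}
$$

At date $t$, with query $q=z_{t-1}$, the weight of date $i$ is proportional to $\exp(x^2S_i)$, where $S_i=\beta qz_i+si/x^2$. Only $O(x^2)$ dates remain. So the dates whose score $S_i$ trails some other score by a fixed positive amount have total weight $o(1)$.

We prove the following statement by induction on $k$.

$(P_k)$: There are dates $t_k^-\le t_k^+$, both equal to $(u_k+o(1))x^2$, such that $z_{t_k^-}\to\varphi^k$, and $z_t\le\varphi^{k+1}+o(1)$ for $t>t_k^+$.

By (14), $(P_0)$ holds with $t_0^\pm=0$. Assume $(P_0),\dots,(P_k)$, and note that

$$
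s(u_{j+1}-u_j)=\beta\varphi^{j+1}(\varphi^j-\varphi^{j+1}).\tag{15}
$$

*The step lasts until $u_{k+1}$.* Fix a small $\epsilon>0$ and $0<\delta<\min\{\varphi^{k+1}/4,\ s\epsilon/(4\beta)\}$. We claim that, for large $x$,
$$z_t\ge\varphi^{k+1}-2\delta\quad\text{for }t_k^-\le t\le(u_{k+1}-\epsilon)x^2.$$
This holds at $t_k^-$. Suppose it holds for $q=z_{t-1}$. A date $i\le t_k^+$ with $z_i\le\varphi^k-\delta$ trails date $t_k^-$ by at least $\beta q\delta-o(1)$. By (15), a date $i>t_k^+$ trails it by at least

$$
\beta q(\varphi^k-\varphi^{k+1})-s(u_{k+1}-\epsilon-u_k)-o(1)\ \ge\ s\epsilon-2\beta\delta-o(1).
$$

Hence $z_t\ge\varphi(\varphi^k-\delta)-o(1)$, which proves the claim.

Together with $(P_k)$, the claim gives $z_t\to\varphi^{k+1}$ uniformly on compact subsets of $(u_k,u_{k+1})$. Letting $\epsilon\to0$ slowly with $x$ yields a date $t_{k+1}^-\le u_{k+1}x^2$ as required in $(P_{k+1})$.

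*The step ends at $u_{k+1}$.* Let $t\ge(u_{k+1}+\epsilon)x^2$. Up to $o(1)$, the query lies in $[0,\varphi^{k+1}]$. Put $S^{(j)}=\beta q\varphi^j+su_j$. For such $q$, (15) gives

$$
S^{(j+1)}-S^{(j)}=\beta\varphi^j(1-\varphi)(\varphi^{j+1}-q)\ge0,\qquad j\le k .
$$

For a date $i\le t_k^+$, let $j$ be the least index with $i\le t_j^+$. Then $z_i\le\varphi^j+o(1)$, so $S_i\le S^{(j)}+o(1)\le S^{(k)}+o(1)$.

Two later dates compete with these. Date $t_{k+1}^-$ has limiting score $S^{(k+1)}$, which exceeds $S^{(k)}$ unless $q=\varphi^{k+1}$. Date $t-1$ has score at least $\beta q^2+s(u_{k+1}+\epsilon)-o(1)$, and at $q=\varphi^{k+1}$ this bound equals $S^{(k)}+s\epsilon-o(1)$. By compactness, the better of the two exceeds $S^{(k)}$ by a fixed amount for all $q$.

So the dates up to $t_k^+$ have total weight $o(1)$, and $z_t\le\varphi^{k+2}+o(1)$. Letting $\epsilon\to0$ slowly gives $t_{k+1}^+$ and completes the induction.

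Beyond $u_\infty$, the statements $(P_k)$ and (14) give $z_t\to0$. □

The response is flat while attention rests on the original shock. When lag decay finally outweighs the shock's score, attention moves to the last of its echoes, and the level falls by the factor $\varphi$.

### 4.2 Necessary conditions and exact asymptotics

Write $\gamma(h)=\operatorname{Cov}(y_0,y_h)$, and define

$$
\mathcal R(v)=\int_0^\infty\Psi(u)\Psi(u+v)\,du,\qquad\kappa=\int_0^\infty\Psi(u)\,du=\frac{\beta\varphi^2}{s(1+\varphi+\varphi^2)} .
$$

**Theorem 3** (Two, four and six moments)**.** *Consider the scalar model (3) with $L=\infty$, $\psi(\ell)=s\ell$, and any $s,\beta>0$ and $0<\varphi<1$.*

*(i) A stationary solution exists if and only if $\mathbb E\varepsilon_0^2<\infty$.*

*In that case the tempered solution has the following properties.*

*(ii) For $p>0$, $\mathbb E|y_0|^p<\infty$ if and only if $\mathbb E|\varepsilon_0|^{p+2}<\infty$.*

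*(iii) If $\mathbb E\varepsilon_0^4<\infty$, then $\sum_h|\gamma(h)|<\infty$ if and only if $\mathbb E\varepsilon_0^6<\infty$.*

*(iv) If $\mathbb P(|\varepsilon_0|>x)\sim c_0x^{-\nu}$ with $c_0>0$ and $4<\nu<6$, then*

$$
\gamma(h)\sim\Big(\frac{c_0\nu}{2}\int_0^{u_\infty}v^{\nu/2-3}\,\mathcal R(v)\,dv\Big)h^{2d-1},\qquad d=\frac{6-\nu}4,\tag{16}
$$

$$
\sum_{t=1}^T(y_t-\mathbb Ey_0)=\kappa\sum_{t=1}^T(\varepsilon_t^3-\mathbb E\varepsilon_0^3)+o_p(T^{3/\nu}).\tag{17}
$$

*Proof.* Part (i) follows from Theorem 1, whose series diverges for every $c$ when $\mathbb E\varepsilon_0^2=\infty$.

*Step 1: Conditioning on the leading shock.* Enlarge $K$ so that $\tau(x)\ge u_\infty x^2$. For $0\le j\le\tau(x)$, let $\Lambda_j(x)$ be the event that a shock $x$ at date 0 leads at date $j$. Then $\mathbb P(\Lambda_j(x))\ge\mathbb P(M_0<|x|)$, which tends to one.

Let $X_t$ be a nonnegative or integrable function of the path shifted by $t$, and let $X_t(x)$ be its value along $y(x)$. Summing over the age of the leading shock and using stationarity,

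$$
\mathbb E[X_0;M_0>a]=\int_{|x|>a}\ \sum_{0\le j\le\tau(x)}\mathbb E[X_j(x);\Lambda_j(x)]\,f(x)\,dx .\tag{18}
$$

For $X_t=|y_t|^p$, Proposition 1 shows that the inner sum is at least $c|x|^{p+2}$ for large $|x|$. With Theorem 2, this proves (ii).

*Step 2: The autocovariances.* Assume from now on that $\mathbb E\varepsilon_0^4<\infty$, so that $\mathbb EM_0^2<\infty$. The induction behind (6) also applies to $y(x)$, and gives

$$
|y_t(x)|\le C\big(1+M_t+|x|\,\mathbf 1\{t\le\tau(x)\}\big).
$$

So $\Delta_t(x)=\|y_t(x)/x-\Psi(t/x^2)\|_2$ is bounded for $|x|\ge1$, and tends to zero uniformly over $t>\tau(x)$. By Proposition 1 and the same domination, it also tends to zero uniformly on the compact sets described there. Hence

$$
\sup_{h\ge0}\ x^{-2}\sum_{0\le j\le\tau(x)}\Delta_{j+h}(x)\to0\quad\text{as }|x|\to\infty.\tag{19}
$$

Take $g(y)=y$ in Lemma 3, so that $\gamma(h)=\mathbb E[y_0e_h]$. Fix $0<\delta<u_\infty^{-1/2}$ and put $a=\delta\sqrt h$. By (9) and Lemma 3,

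$$
\big|\mathbb E[y_0e_h;M_0\le a]\big|\le C(\delta+h^{-1/2})\,\Gamma(h).
$$

For the remainder, use that $M_0$ is $\mathcal F_0$-measurable. Equations (18) and (19), with Riemann sums for the monotone function $\Psi$, give

$$
\mathbb E[y_0e_h;M_0>a]=\mathbb E[y_0(y_h-\mathbb Ey_0);M_0>a]=\int_{|x|>a}x^4\{\mathcal R(h/x^2)+o(1)\}f(x)\,dx .
$$

Here $o(1)$ refers to $|x|\to\infty$ and is uniform in $h$. We have $\mathcal R(h/x^2)=0$ for $|x|\le a$, and $\mathbb E[\varepsilon_0^4;|\varepsilon_0|>a]\le C_\delta\Gamma(h)$. Letting $h\to\infty$ and then $\delta\to0$ gives

$$
\gamma(h)=\mathbb E\big[\varepsilon_0^4\,\mathcal R(h/\varepsilon_0^2)\big]+o(\Gamma(h)).\tag{20}
$$

Put $m_T=\mathbb E[\varepsilon_0^4\min(\varepsilon_0^2,T)]$. The function $\mathcal R$ is nonnegative, and is bounded away from zero near the origin. So the sum over $h\le T$ of the first term in (20) is at least $cm_T-C$. By (13), $\sum_{h\le T}\Gamma(h)\le C(1+m_T)$. If $\mathbb E\varepsilon_0^6=\infty$, then $m_T\to\infty$, and thus $\sum_{h\le T}\gamma(h)\to\infty$. With Theorem 2, this proves (iii).

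Under the hypothesis of (iv), $\Gamma(h)=O(h^{2-\nu/2})$ and $\omega(h)=O(h^{1-\nu/2})$. On $(0,\infty)$, the function $x^4\mathcal R(x^{-2})$ is nondecreasing, vanishes near zero, and is $O(x^4)$. Integration by parts shows that the first term in (20) is asymptotic to
$$c_0\nu\,h^{2-\nu/2}\int_0^\infty x^{3-\nu}\mathcal R(x^{-2})\,dx.$$
Substituting $v=x^{-2}$ gives (16).

*Step 3: Partial sums.* Now put $a=\delta T^{1/\nu}$. Let $\chi$ truncate its argument to $[-a,a]$, and let $\bar\chi(y)=y-\chi(y)$. Lemmas 2 and 3 give
$$|\operatorname{Cov}(\chi(y_0),\chi(y_h))|\le C\min\{h^{2-\nu/2},\,a^2h^{1-\nu/2}\}.$$
Hence, for large $T$,

$$
\operatorname{Var}\Big(\sum_{t=1}^T\chi(y_t)\Big)\le CTa^{6-\nu}=C\delta^{6-\nu}T^{6/\nu}.\tag{21}
$$

Let $\Theta_i$ be the sum of $\bar\chi(y_t)$ over the dates $t$ at which shock $i$ leads, and put $\vartheta(x)=x^2\int\bar\chi(x\Psi(u))\,du$. For large $a$, both $\Theta_i$ and $\vartheta(\varepsilon_i)$ vanish unless $|\varepsilon_i|>ca$, by (9).

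Since $\bar\chi$ is monotone and 1-Lipschitz, (19) gives $\mathbb E[|\Theta_0-\vartheta(x)|\mid\varepsilon_0=x]=o(|x|^3)$, uniformly in $a$. Therefore, for fixed $\delta$,

$$
\mathbb E\sum_{i=1}^T|\Theta_i-\vartheta(\varepsilon_i)|=o(Ta^{3-\nu})=o(T^{3/\nu}).
$$

The sums $\sum_{t=1}^T\bar\chi(y_t)$ and $\sum_{i=1}^T\Theta_i$ differ through pairs $(i,t)$ with exactly one member in $[1,T]$. At most $2\min(j,T)\le2\sqrt{jT}$ such pairs have $t-i=j$. So the expected absolute difference is at most $C\sqrt T\,\mathbb E\tau^2=o(T^{3/\nu})$.

Finally, $|\kappa x^3-\vartheta(x)|\le u_\infty x^2\min(|x|,a)$. The variance of $\sum_{i=1}^T\{\kappa\varepsilon_i^3-\vartheta(\varepsilon_i)\}$ therefore obeys the bound in (21). Center each sum, let $T\to\infty$, and then let $\delta\to0$. This proves (17). □

**Example 2** (Student-$t$ shocks with five degrees of freedom)**.** *Here $d=1/4$, so autocovariances decay like $h^{-1/2}$. By (17) and the stable limit theorem for i.i.d. sums, the sample mean converges at rate $T^{-2/5}$ to a symmetric stable law with index $5/3$. This holds for every $\beta>0$. At $\beta=0$, autocovariances decay geometrically and the sample mean is asymptotically normal at rate $T^{-1/2}$.*

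At every date, the lag coefficients of this model sum to $\varphi$. The long-run multiplier computed from frozen weights is thus always $1/(1-\varphi)$. Equation (17) shows that low-frequency behavior is governed by a different quantity, the cubic effect $\kappa x^3$.

### 4.3 Several variables and heads

The same memory parameter arises in multivariate models.

**Proposition 2** (Long memory in the general model)**.** *Let decay be geometric, the parameters stable, and the shocks multivariate Student-$t$ with $4<\nu<6$. Suppose $\mathbf B=\sum_m\mathbf B^m$ has a real eigenvector $v$ with eigenvalue $\lambda\in(0,1)$ such that $g_m=(\mathbf W_xv)^\top\mathbf F^m\mathbf W_xv>0$ for every head. Then the tempered solution satisfies*

$$
\mathbb E\Big|\sum_{t=1}^T(y_t-\mathbb Ey_0)\Big|^2\asymp T^{1+2d},\qquad d=\frac{6-\nu}4 .
$$

*Proof.* The upper bound follows from Lemma 3. For the lower bound, fix a large $A$ and put $x=A\sqrt T$. For $1\le i\le T$, let $E_i$ be the event that

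- $|\varepsilon_i-xv|\le\sqrt T$;
- $|\varepsilon_t|\le\sqrt T$ for all other $t\in[1,2T]$;
- $|\mu_i|\le\sqrt T$, and $|y_{i-\ell}|^2\le T+\ell/A^2$ for all $\ell\ge1$.

These events are disjoint. The last two requirements are independent of $\varepsilon_i$ and have probability tending to one. Hence $\mathbb P(E_i)\ge cT^{-\nu/2}$.

On $E_i$ we have $y_i/x=v+O(1/A)$. We claim that $y_t/x=\lambda v+O(1/A)$ for $i<t\le2T$. Suppose this holds before $t$, so that $y_{t-1}/x=qv+O(1/A)$ with $q\in\{1,\lambda\}$. For large $T$, the scores in head $m$ are then as follows.

- Date $i$ has score $x^2\{qg_m+O(1/A)\}$.
- Later dates have score $x^2\{q\lambda g_m+O(1/A)\}$.
- Date $i-\ell$ has score at most $Cx(\sqrt T+\sqrt\ell/A)-s\ell\le C'x^2/A-s\ell/2$.

For large $A$, every head concentrates on date $i$, and the other dates make a vanishing contribution. Thus $y_t=\mathbf By_i+\varepsilon_t+O(1)$, which proves the claim.

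It follows that $|\sum_{t=T+1}^{2T}(y_t-\mathbb Ey_0)|\ge cT^{3/2}$ with probability at least $cT^{1-\nu/2}$. The second moment is therefore at least $cT^{4-\nu/2}=cT^{1+2d}$. □

## 5 Long Memory with Gaussian Shocks

Under power decay, long memory can arise even with Gaussian shocks. Let $\varepsilon_t,q_t,z_t$ be independent standard Gaussian white noises, and consider

$$
\pi_t=\varphi\sum_{\ell\ge1}\alpha_{t,\ell}\,\pi_{t-\ell}+\varepsilon_t,\qquad\alpha_{t,\ell}\propto(1+\ell)^{-s}\exp(\beta q_{t-1}z_{t-\ell}),\tag{22}
$$

with $0<\varphi<1$, $s>1$ and $\beta>0$. This is (1)–(2) for $y_t=(\pi_t,q_t,z_t)$, with one head and $\mathbf B^1=\operatorname{diag}(\varphi,0,0)$.

Let $A_{t,j}=\alpha_{t,t-j}$ for $j<t$, and zero otherwise. The matrix $G=\sum_{k\ge0}\varphi^kA^k$ is nonnegative, independent of $\varepsilon$, and has row sums $1/(1-\varphi)$. Backward substitution gives the stationary solution $\pi_t=\sum_jG_{t,j}\varepsilon_j$. Its autocovariances are
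$$\gamma(h)=\mathbb E\sum_jG_{0,j}G_{h,j}.$$

**Theorem 4** (A threshold for Gaussian long memory)**.** *For this solution of (22), $\sum_h\gamma(h)<\infty$ if $\beta<s$. If $\beta>s$, then $\gamma(h)=h^{2d-1+o(1)}$, where $d\in(0,1/2)$ solves*

$$
(1-d)(1-2d)=s^2/\beta^2 .
$$

*Proof.* Put $a=\beta/s$ and $w_t=aq_{t-1}$. Row $t$ of $A$ has normalizing constant $Z_t(w_t)$, where
$$Z_t(w)=\sum_\ell(1+\ell)^{-s}e^{swz_{t-\ell}}.$$
Let $\lambda_*>1/2$ solve $2\lambda^2-\lambda=a^{-2}$. Then $\lambda_*>1$ if $a<1$, and $\lambda_*=1-d$ if $a>1$. Fix a small $\delta>0$.

*Step 1: The normalizing constant.* Put $N_k=\exp\{(1+\delta/2)k^2/2\}$. The probability that $\{z_{t-\ell}:1\le\ell\le N_k\}$ fails to contain both a value above $k$ and a value below $-k$ is at most $2\exp(-ce^{\delta k^2/8})$. Let $k_t$ be the largest integer $k\ge1$ at which this failure occurs, or zero if there is none.

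Taking $k=\max(\lceil|w|\rceil,k_t+1)$ gives $\log Z_t(w)\ge s|w|k-s\log(1+N_k)$. Therefore, for all $w$,

$$
Z_t(w)\ge D_t^{-1}e^{(1-\delta)sw^2/2},\qquad D_t=e^{C(1+k_t)^2},
$$

and $D_t$ has finite moments of all orders.

*Step 2: One application of attention.* Let $\bar A=\mathbb E[A\mid z]$. By Step 1, $\bar A_{t,j}\le D_tQ_{t-j}(z_j)$, where for real $\ell>0$ and $w\sim\mathcal N(0,a^2)$,

$$
Q_\ell(z)=\mathbb E\min\big\{1,(\ell^{-1}e^{wz-(1-\delta)w^2/2})^s\big\}.
$$

For $0<\lambda\le s$, the inequality $\min(1,X^s)\le X^\lambda$ and a Gaussian integral give

$$
Q_\ell(z)\le\ell^{-\lambda}\exp\Big\{\frac{\lambda^2z^2}{2\{\lambda(1-\delta)+a^{-2}\}}\Big\}.
$$

Fix $\lambda_1\in(1,s)$ with $\lambda_1^2-\lambda_1<a^{-2}$, and any $0<\lambda_2<\min(\lambda_*,s)$. For $\delta$ small enough,

$$
\mathbb EQ_\ell(z_0)\le C\ell^{-\lambda_1},\qquad\|Q_\ell(z_0)\|_2\le C\ell^{-\lambda_2}.\tag{23}
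$$

*Step 3: Feedback.* Let $n_k(\ell)=\|(\bar A^k)_{\ell,0}\|_2$. The rows of $\bar A^k$ sum to one, so stationarity gives $\sum_\ell n_k(\ell)^2\le1$.

A $k$-step path from $\ell$ down to 0 contains a step of length at least $\ell/k$. Sum over the endpoint $v$ of that step and the number $i$ of steps after it. With $D^*=\max_{1\le t\le\ell}D_t$,

$$
(\bar A^k)_{\ell,0}\le D^*\sum_{i=0}^{k-1}\sum_{v=0}^{\ell-1}Q_{\ell/k}(z_v)\,(\bar A^i)_{v,0}.
$$

The entry $(\bar A^i)_{v,0}$ depends only on $z_j$ for $j<v$. Centering $Q_{\ell/k}(z_v)$ therefore turns the inner sum into a martingale. Moreover, the left side is at most one, and for each $\epsilon>0$ the probability $\mathbb P(D^*>\ell^\epsilon)$ decays faster than any power of $\ell$. By (23),

$$
n_k(\ell)\le C\ell^\epsilon\sum_{i=0}^{k-1}\Big\{(k/\ell)^{\lambda_2}+(k/\ell)^{\lambda_1}\sum_{v=0}^{\ell-1}n_i(v)\Big\}.\tag{24}
$$

Call an exponent $\mu$ *admissible* if $n_k(\ell)\le Ck^C\ell^{-\mu}$ for some $C$ and all $k,\ell\ge1$. Zero is admissible. By (24), if $\mu<1$ is admissible, so is every exponent below $\min(\lambda_2,\mu+\lambda_1-1)$. Iterating shows that every $\mu<\min(\lambda_1,\lambda_2)$ is admissible. For these $\mu$, the matrix $\bar G=\sum_k\varphi^k\bar A^k$ satisfies $\|\bar G_{\ell,0}\|_2\le C(1+\ell)^{-\mu}$.

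*Step 4: Upper bound.* The sum $\sum_jG_{0,j}G_{h,j}$ runs over pairs of descending paths from 0 and $h$ with a common endpoint. Split each pair at the latest date $i$ common to both paths. The continuations from $i$ contribute at most $(1-\varphi)^{-2}$. The initial segments use distinct rows of $A$, and these rows are independent given $z$. Hence

$$
\gamma(h)\le(1-\varphi)^{-2}\sum_{i\le0}\mathbb E[\bar G_{0,i}\bar G_{h,i}]\le C\sum_{\ell\ge0}(1+\ell)^{-\mu}(1+\ell+h)^{-\mu}.
$$

If $a<1$ we may take $\mu>1$, and $\gamma$ is summable. If $a>1$ we may take $\mu$ arbitrarily close to $\lambda_*$, which gives $\gamma(h)\le h^{1-2\lambda_*+o(1)}$.

*Step 5: Lower bound.* Let $a>1$. All terms are nonnegative, so
$$\gamma(h)\ge\varphi^2\sum_{\ell=1}^h\mathbb E[A_{0,-\ell}A_{h,-\ell}].$$
Fix $\ell\le h$, and let $Z_t'$ be $Z_t$ with the term for date $-\ell$ removed. With $p=(1+\delta)/s\le1$, subadditivity of $x^p$ gives $\mathbb EZ_t'(w)^p\le Ce^{(1+\delta)^2w^2/2}$.

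By Markov's inequality, conditionally on $(w_0,w_h,z_{-\ell})$, with probability at least $1/2$,

$$
Z_t'(w_t)\le Ce^{(1+\delta)sw_t^2/2}\quad\text{for }t=0\text{ and }t=h.
$$

Put $\bar w=\{\log(1+2h)/(2\lambda_*-1/2)\}^{1/2}$. Suppose in addition that

$$
w_0,w_h\in[\bar w,\bar w+1],\qquad z_{-\ell}\ge\frac{\log(1+2h)}{\bar w}+\frac{(1+\delta)(\bar w+1)}2 .
$$

Then both $A_{0,-\ell}$ and $A_{h,-\ell}$ are at least $1/(1+C)$. The threshold for $z_{-\ell}$ is $(2\lambda_*+\delta/2+o(1))\bar w$. So these requirements have probability at least

$$
\exp\{-(a^{-2}+2\lambda_*^2+O(\delta)+o(1))\,\bar w^2\}=h^{-2\lambda_*-O(\delta)-o(1)}.
$$

Summing over $\ell$ and letting $\delta\to0$ gives $\gamma(h)\ge h^{1-2\lambda_*-o(1)}$. Since $1-2\lambda_*=2d-1$, the proof is complete. □

As $\beta/s$ rises from one to infinity, $d$ runs through all of $(0,1/2)$. The decay exponent is $1-2d=(\sqrt{1+8s^2/\beta^2}-1)/2$. This is the exponent $\gamma_2$ of Yang (2026), evaluated at score strength $\beta/s$.

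## 6 Conclusion

In an attention-based VAR, how long a shock lasts depends on how large it is. With an unbounded context, this ties the memory of the process to the tails of its innovations. In the scalar model with geometric decay, any positive attention strength makes two, four and six moments the exact requirements for stationarity, finite variance and short memory. In any dimension, Theorem 1 says how fast lag weights must decay for stationarity to hold at all stable parameter values.

Long memory here is a property of the limit $L\to\infty$. Under geometric decay and four moments, finite-context models approach its autocovariances lag by lag. We make no claim about the size of the effect at a context as short as twelve months.

Three questions remain open. The first is whether the scalar model has a long-memory phase with Gaussian shocks and power decay. The second is the limiting impulse response for general multivariate parameters. The third is how these phenomena affect likelihood-based inference.
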